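# Detecting an Arbitrary Target in Gaussian Noise From Multiple Looks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $m$ frames of white Gaussian noise are observed, and that a target may be hidden in them, drawn afresh for each frame from a known distribution. When the target is one pixel in a uniformly random position, Jin (2004) found the detection boundary and the limit laws of the log-likelihood ratio on it. Here the target has any shape and any distribution, in any finite dimension.

We determine all laws that can arise as limits of the log-likelihood ratio as $m\to\infty$. Apart from a drift and a Gaussian part, they are superpositions of an explicit family indexed by probability measures on $(1/2,1)$. Point masses give Jin's laws. Every one of these limits is attained by a target with independent pixels, so spatial structure never creates a new limit experiment. The proof rests on a decomposition of Gaussian measure into half-lines adapted to a given convex set.

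We then consider a fixed object moved by a uniformly random element of a compact group of orthogonal maps. Suppose the inner product of two independent copies is at least $\mu^2\ge1$ in absolute value with probability at least $1/n$. Among all such targets, one pixel of amplitude $\mu$ among $n$ needs the most frames, up to an absolute constant factor. Jin's detection boundary is therefore the worst case over this class. If the inner product has a bounded exponential moment of some order above $3/2$, the limit is Gaussian, and the second moment gives the critical number of frames with its exact constant. Order $3/2$ does not suffice.

**Keywords**: Detection Boundary, Gaussian Mixtures, Infinitely Divisible Law, Likelihood Ratio, Multiple Looks, Needle Decomposition.

**AMS subject classifications**: Primary 62G10, 62B15. Secondary 60E07, 49Q22.

# 1 Introduction

An object too faint to be seen in one image, and placed differently in every image, may still be detected from many images together. Jin [14] proposed a model for this situation, with two applications in mind.

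1. *Speckle Astronomy.* Turbulence displaces and distorts a source from one short exposure to the next.
2. *Single Particle Electron Microscopy.* Each image shows a copy of a molecule in an unknown position and orientation.

In both applications the object covers many pixels, whereas in [14] it covers one. That restriction drives the analysis there: after shuffling, the pixels behave like an independent sample from a sparse normal mixture. For an extended object, the likelihood ratio of a frame is an average of strongly dependent lognormal variables, and shuffling destroys information. We ask which conclusions of [14] belong to multiple looks in general, and which are peculiar to a single pixel.

## 1.1 The Multiple-Looks Model

Let $\pi$ be any probability measure on $\mathbb R^d$. We call it the *target*. We observe $m$ frames of $d$ pixels and test

$$H_0:\ X^{(k)}=z^{(k)}\qquad\text{against}\qquad H_1:\ X^{(k)}=\theta^{(k)}+z^{(k)},\qquad 1\le k\le m,\tag{1.1}$$

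where the $z^{(k)}\sim N(0,I_d)$ and $\theta^{(k)}\sim\pi$ are all independent. Both $d$ and $\pi$ may vary with $m$ in any way.

In the *one-pixel model* of [14], $d=n$ and $\theta$ is $\mu$ times a uniformly chosen coordinate vector. We say that $\pi$ has *independent pixels* if it is a product measure. In that case all $md$ observations are independent one-dimensional normal mixtures.

Throughout, $\gamma$ is the standard Gaussian measure, $\phi$ is its density, $Z\sim\gamma$, and $\xi\sim N(0,1)$ has cdf $\Phi=1-\bar\Phi$. We write $P_0,E_0$ for probability and expectation under $H_0$, and $i=\sqrt{-1}$.

## 1.2 Log-likelihood Ratio and Limit Law

Put $\ell_\theta(x)=e^{\langle\theta,x\rangle-|\theta|^2/2}$ and

$$L=L_\pi=\int\ell_\theta\,\pi(d\theta),\qquad W=L-1,\qquad LR_m=\sum_{k=1}^m\log L(X^{(k)}).$$

The function $L$ is finite and log-convex. We measure the information in one frame by

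$$D=D(\pi)=E_0\,c(W),\qquad c(x)=\min(x^2,|x|).$$

Since $c(W)/6\le(\sqrt L-1)^2\le c(W)$, the usual Hellinger bounds give

$$1-\sqrt{mD}\ \le\ E_0\min(1,e^{LR_m})\ \le\ E_0e^{LR_m/2}\ \le\ e^{-mD/12}.\tag{1.2}$$

The second expression is the smallest possible sum of Type I and Type II errors. It is attained by the likelihood ratio test (LRT), which rejects when $LR_m>0$. So the critical number of frames is of order $1/D$.

Let $\mathcal A$ be the compact space of probability measures on $[1/2,1]$. For $\alpha\in\mathcal A$ define

$$w_\alpha(z)=\int e^{az}\alpha(da),\qquad I(\alpha)=\int_{-\infty}^\infty c(w_\alpha(z))\,e^{-z}dz,$$

and, when $I(\alpha)<\infty$,

$$\psi_\alpha(t)=\int_{-\infty}^\infty\big[e^{it\log(1+w_\alpha(z))}-1-it\,w_\alpha(z)\big]e^{-z}dz.$$

Finiteness of $I(\alpha)$ forces $\alpha$ to be carried by $(1/2,1)$. Our main result is the following.

**Theorem 1.1** *For a probability law $\nu^0$ on $\mathbb R$, the following are equivalent.*

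1. *There are dimensions $d_m$ and targets $\pi_m$ such that, under $H_0$, $LR_m\Rightarrow\nu^0$ along some sequence $m\to\infty$.*

2. *The characteristic function of $\nu^0$ is $e^\psi$, with*
$$\psi(t)=-itb-\frac{\sigma^2}{2}(it+t^2)+\int_{\mathcal A}\psi_\alpha(t)\,M(d\alpha),\tag{1.3}$$
*where $b,\sigma\ge0$ and $M$ is a finite measure on $\mathcal A$ with $\int I\,dM<\infty$.*

3. *There are targets with independent pixels such that, under $H_0$, $LR_m\Rightarrow\nu^0$ as $m\to\infty$ through all integers.*

*In cases 1 and 3, the limit of $LR_m$ under $H_1$ is $e^x\nu^0(dx)+(1-e^{-b})\delta_{+\infty}$.*

The non-Gaussian laws of [14, Theorem 1.1], obtained for $\mu=\sqrt{2s\log n}$, have $\psi=a\psi_{\delta_a}$ with $a=2s/(1+s)$. Their range $1/3<s<1$ is exactly $1/2<a<1$, and no target produces an exponent outside it.

The equivalence of 1 and 3 has a uniform form. For $0\le\eta\le1$, let $\mathrm{Risk}_m(\pi,\eta)$ be the minimum over all tests of $\eta\cdot(\text{Type I error})+(1-\eta)\cdot(\text{Type II error})$.

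**Theorem 1.2** *Let $\pi$ range over all targets, and $\pi'$ over all targets with independent pixels, each in any finite dimension. Then*

$$\lim_{m\to\infty}\ \sup_\pi\ \inf_{\pi'}\ \sup_{0\le\eta\le1}\big|\mathrm{Risk}_m(\pi,\eta)-\mathrm{Risk}_m(\pi',\eta)\big|=0.$$

The laws (1.3) form a rigid class. Let $\Pi$ be the image of $e^{-z}dz\,M(d\alpha)$ under $(z,\alpha)\mapsto w_\alpha(z)$. It is the limiting intensity of the values of $W$ over the $m$ frames. Write $|M|$ for the total mass of $M$.

**Corollary 1.1** *Suppose that $LR_m\Rightarrow\nu^0$ as in Theorem 1.1.*

1. *$\Pi$ has a density on $(0,\infty)$ lying between $|M|\min(x^{-2},x^{-3})$ and $2|M|\max(x^{-2},x^{-3})$.*
2. *$\nu^0$ is either a point mass or has a smooth bounded density.*
3. *$\nu^0$ is of the form $N(-\sigma^2/2,\sigma^2)$ if and only if $P_{H_1}\{\max_kL(X^{(k)})>2\}\to0$.*

## 1.3 Detection Boundary

For the one-pixel model with $\mu=\sqrt{2s\log n}$ and $m=n^r$, the boundary found in [14] is

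$$r=\rho^*(s)=\begin{cases}1-2s,&0<s\le1/3,\\ (1-s)^2/(4s),&1/3<s<1.\end{cases}$$

To compare other targets with this one, we use the *overlap* $q=\langle\theta,\theta'\rangle$ of two independent draws from $\pi$. In the one-pixel model, $q=\mu^2$ with probability $1/n$, and $q=0$ otherwise.

Call $\pi$ *homogeneous* if it is the law of $U\theta_0$, where $\theta_0$ is fixed and $U$ is Haar distributed on a compact group of orthogonal matrices. The object $\theta_0$ is arbitrary, and the group may consist of cyclic shifts, rotations or permutations. Put

$$h(x)=\frac{x}{1+x},\qquad J(n,\mu)=E\,h\big(e^{\mu\xi+\mu^2/2}/n\big).$$

**Theorem 1.3** *Let $\mu,n\ge1$ be real, and let $\pi$ be homogeneous with*

$$P\{|q|\ge\mu^2\}\ge1/n.\tag{1.4}$$

*Then $D(\pi)\ge J(n,\mu)/400$. For integer $n$, the one-pixel model satisfies (1.4) and has $D\le8J(n,\mu)$.*

*In particular, let $\mu=\sqrt{2s\log n}$ with $0<s<1$, and $m=n^r$. If $r>\rho^*(s)$, the sum of the errors of the LRT tends to $0$, uniformly over all homogeneous targets satisfying (1.4). If $r<\rho^*(s)$, this fails.*

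Condition (1.4) does not restrict the dimension or the number of possible positions. Nor does it restrict how the positions that overlap a given one are arranged among themselves.

## 1.4 The Linear Part of the Boundary

Let $\chi^2=E_0W^2=Ee^q-1$. The linear part of $\rho^*$ is the curve $m\chi^2\approx1$. The next theorem extends this part of [14] to all homogeneous targets.

**Theorem 1.4** *Let $\pi_m$ be homogeneous, with $\sup_mEe^{\kappa|q|}<\infty$ for some $\kappa>3/2$. If $m\to\infty$ and $m\chi^2\to\sigma^2<\infty$, then*

$$\text{under }H_0:\ LR_m\Rightarrow N(-\sigma^2/2,\sigma^2),\qquad\text{under }H_1:\ LR_m\Rightarrow N(\sigma^2/2,\sigma^2).$$

The constant $3/2$ is sharp. In the one-pixel model with $s=1/3$ and $m=n^{1/3}$, we have $Ee^{3|q|/2}\le2$ and $m\chi^2\to1$. Yet the null limit is $N(-1/4,1/2)$, by [14, Theorem 1.1].

The number $1/3$ also keeps its meaning. Suppose a homogeneous target is hard to see in one frame, in the sense that $D<1/800$. Since $J(e^{\mu^2/2},\mu)=1/2$, Theorem 1.3 gives $P\{|q|\ge t\}\le e^{-t/2}$ for $t\ge1$. So the moment condition of Theorem 1.4 holds for the dimmed target $\sqrt s\,\theta$ whenever $s<1/3$.

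## 1.5 Summary

With many looks in Gaussian noise, every target behaves like some model with independent pixels, and (1.3) lists all possible limits. For homogeneous targets, the boundary of the one-pixel model is the worst case given the overlap. The second moment is exact under a moment condition which, for one pixel, describes precisely the range $s<1/3$.

## 1.6 Organization

Section 2 constructs the decomposition of Gaussian measure that replaces shuffling. Section 3 uses it to prove Theorems 1.1 and 1.2. Sections 4 and 5 prove Theorems 1.3 and 1.4. Section 6 allows the target to change between frames, and Section 7 discusses the results and earlier work.

# 2 Needles, and their Connection to the Multiple-Looks Model

A frame has an individual effect on $LR_m$ when it falls outside a convex set $\{W\le x\}$. On any line, $L$ is the Laplace transform of a positive measure on $\mathbb R$. We therefore want to cut $\gamma$ into lines, on each of which leaving the convex set is a rare event with an exponential overshoot.

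**Theorem 2.1** *Let $K\subset\mathbb R^d$ be closed and convex, with $\epsilon=\gamma(K^c)\in(0,1)$. We can write $Z=x_\omega+Tv_\omega$, with a random pair of vectors $\omega=(x_\omega,v_\omega)$ and a real variable $T$, so that the following hold almost surely.*

1. *Given $\omega$, $T$ has a density $\epsilon p_\omega$, positive exactly on an interval $(t_\omega,\infty)$ with $-\infty\le t_\omega<0$, and $\int_0^\infty p_\omega=1$.*
2. *For $t>t_\omega$, we have $x_\omega+tv_\omega\in K$ if and only if $t\le0$.*
3. *As $\epsilon\to0$, $p_\omega(t)\to e^{-t}$, uniformly for $t$ in compact subsets of $\mathbb R$, and uniformly in $d$, $K$ and $\omega$.*

## 2.1 Proof of Theorem 2.1

We need two lemmas.

**Lemma 2.1** *There are a convex $1$-Lipschitz function $\varphi$ and a coupling $\Gamma$ of $\gamma(\cdot\,|K)$ with $\gamma$ such that $\varphi(y)-\varphi(x)=|y-x|$ for $\Gamma$-almost every $(x,y)$.*

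**Lemma 2.2** *Let $e^{-g}$ be a probability density on $(t_*,\infty)$, $-\infty\le t_*<0$, where $g$ is smooth and $g''$ is positive and nonincreasing. Put $\epsilon=\int_0^\infty e^{-g}$ and $R_0=\epsilon e^{g(0)}$. As $\epsilon\to0$, $\epsilon^{-1}R_0e^{-g(R_0z)}\to e^{-z}$ uniformly on compact sets, and uniformly over all such densities.*

*The needles.* Call $x$ *regular* if $\varphi$ is differentiable at $x$ and $e=e(x)=\nabla\varphi(x)$ is a unit vector. For such $x$ and all $y$,

$$\varphi(x)+\langle e,y-x\rangle\le\varphi(y)\le\varphi(x)+|y-x|.\tag{2.1}$$

The two bounds agree to first order at $y=x+te$ for every $t>0$. So these points are regular, with the same $e$. Declare two regular points equivalent if they have the same $e$ and differ by a multiple of it. We call the classes *needles*. Each is a line, or a half-line unbounded in the direction $e$.

*Balance.* Suppose that $x\ne y$, that $\varphi(y)-\varphi(x)=|y-x|$, and that $\varphi$ is differentiable at both points. Then both gradients equal $(y-x)/|y-x|$. So $x$ and $y$ lie on one needle, with $y$ ahead of $x$.

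The part of $\Gamma$ on the diagonal has marginal at most $\gamma|_K$. Hence the remaining part has first marginal at least $\frac{\epsilon}{1-\epsilon}\gamma|_K$, and second marginal at least $\gamma|_{K^c}$. As $\varphi$ is differentiable almost everywhere, almost every point is regular. Also, almost every point outside $K$ has a point of $K$ behind it on its needle.

Since $\Gamma$-almost every pair lies on one needle, the needle has the same law under $\gamma(\cdot\,|K)$ as under $\gamma$. Thus

$$P\{Z\notin K\mid\text{the needle of }Z\}=\epsilon.\tag{2.2}$$

*The conditional densities.* By Alexandrov's theorem [20, Theorem 14.25], at almost every $x$ there is a symmetric matrix $S(x)\ge0$ which is both the derivative of $\nabla\varphi$ and the Hessian in the Taylor expansion of $\varphi$. By Fubini's theorem we can choose coordinate hyperplanes $\Sigma_1,\Sigma_2,\dots$, dense in each coordinate direction, such that almost every point of each has this property.

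Every needle crosses some $\Sigma_j$ transversally at a point other than its initial point. Mark the crossing with the least $j$. If $x$ is the mark, the needle is $\{x+te(x):t>t_*(x)\}$, apart from a possible initial point. Let $P_{j,l}$ be the Borel set of marks assigned to $\Sigma_j$ for which $l$ is the least positive integer with $-1/l>t_*(x)$.

For $x,x'\in P_{j,l}$, monotonicity of $\nabla\varphi$ at the points $x-e/l$ and $x'-e'/l$ gives $|e-e'|\le l|x-x'|$. Hence $\Psi(x,t)=x+te(x)$ is locally Lipschitz on $P_{j,l}\times\mathbb R$. It is injective on $\{t>t_*(x)\}$. The initial points are the image of a graph, and so form a null set.

At almost every $x\in P_{j,l}$ we have $Se=0$, because $\nabla\varphi$ is constant on the needle. The differential of $\Psi$ sends a vector $u$ tangent to $\Sigma_j$ to $(I+tS)u$, and sends $\partial_t$ to $e=(I+tS)e$. Its Jacobian is therefore a positive function of $x$ times $\prod_k|1+t\kappa_k|$, where $\kappa_k\ge0$ are the eigenvalues of $S$.

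For $t_*<t<0$, the upper bound in (2.1), centered at $x+te$, touches $\varphi$ at $x$. This gives $S\le I/|t|$. So all the factors $1+t\kappa_k$ are positive for $t>t_*$. By the area formula, the conditional density on the needle is

$$e^{-g(t)}\propto\phi(x+te)\prod_k(1+t\kappa_k),\qquad\text{with}\qquad g''(t)=1+\sum_k\frac{\kappa_k^2}{(1+t\kappa_k)^2}.$$

As $\kappa_k\ge0$, the function $g''$ is nonincreasing.

*Conclusion.* A needle meets $K$ in a relatively closed interval. The conditional density is positive, and almost every point outside $K$ lies ahead of a point of $K$. So on almost every needle this interval is an initial segment. Let $x_\omega$ be its forward end, move the origin of $t$ there, and put $v_\omega=R_0e$. The theorem now follows from (2.2) and Lemma 2.2. □

## 2.2 Proof of Lemma 2.1

We use Prékopa's theorem [19]: marginals, and hence convolutions, of log-concave functions are log-concave.

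Fix $N\ge1$, and put $k(z)=e^{-N|z|}$ and $\phi_K=\phi1_K/\gamma(K)$. Let $\mathcal U$ be the set of convex $N$-Lipschitz functions vanishing at $0$. It is convex, and compact for locally uniform convergence. For $u\in\mathcal U$ define

$$B=e^u\phi,\qquad A=\frac{\phi_K}{k*B},\qquad\mathcal Tu=-\log(k*A)+\log(k*A)(0).$$

The function

$$\frac{(k*B)(x)}{\phi(x)}=\int k(z)\,e^{u(x+z)-\langle x,z\rangle-|z|^2/2}dz$$

is a mixture of log-convex functions, and so is log-convex. Hence $A$ is log-concave. Also $(k*B)(x)\ge e^{-N|x|}\int e^{-2N|y|}\phi(y)dy$, so $A(x)\le Ce^{N|x|}\phi(x)$ with $C$ independent of $u$.

It follows that $k*A$ is finite, positive and log-concave. Its logarithm is $N$-Lipschitz, because $\log k$ is. Thus $\mathcal T$ maps $\mathcal U$ into itself, and it is continuous by dominated convergence. The Schauder–Tychonoff theorem gives a fixed point $u$, for which $k*A=C'e^{-u}$. The measure

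$$\Gamma_N(dx,dy)=A(x)\,k(y-x)\,B(y)\,dx\,dy$$

has marginal densities $\phi_K$ and $C'\phi$. Hence $C'=1$.

Let $Q$ be a cube of diameter $1/N$. On $Q$ we have $e^{-u}=k*A\ge e^{-1}\int_QA$, so

$$\int_{x\in Q}e^{N|y-x|-u(y)+u(x)}\,d\Gamma_N=\int_QAe^u\,dx\le e.$$

Put $\varphi_N=u/N$. A ball of fixed radius $R$ is covered by $O(N^d)$ such cubes. So for every $\delta>0$,

$$\Gamma_N\big\{|x|<R,\ |y-x|-\varphi_N(y)+\varphi_N(x)>\delta\big\}=O(N^de^{-N\delta}).$$

Let $N\to\infty$ along a subsequence on which $\varphi_N\to\varphi$ locally uniformly and $\Gamma_N\Rightarrow\Gamma$. The limits have the required properties. □

## 2.3 Proof of Lemma 2.2

Let $\bar F(t)=\int_t^\infty e^{-g}$, and set $g=\infty$ to the left of $t_*$. Since $g''$ is nonincreasing, $g$ lies below its second-order Taylor polynomial at $t$ on the right of $t$, and above it on the left. Comparing the masses on the two sides gives

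$$\bar F(t)\ge\bar\Phi\big(g'(t)/\sqrt{g''(t)}\big).$$

Assume $\epsilon<1/4$. On the half-line $H=\{\bar F\le\sqrt\epsilon\}$ we then have $g'>0$ and $g''/g'^2\le\delta$, where $\delta=[\bar\Phi^{-1}(\sqrt\epsilon)]^{-2}\to0$. Integration by parts gives

$$\bar F(t)=\frac{e^{-g(t)}}{g'(t)}-\int_t^\infty\frac{g''}{g'^2}e^{-g}.$$

So on $H$, the ratio $R=\bar Fe^g$ satisfies $(1+\delta)^{-1}\le Rg'\le1$, and hence $|R'|=|Rg'-1|\le\delta$. As long as $R_0z\in H$,

$$\Big|\frac{R(R_0z)}{R_0}-1\Big|\le\delta|z|,\qquad\frac{\bar F(R_0z)}{\epsilon}=\exp\Big(-\int_0^z\frac{R_0\,dy}{R(R_0y)}\Big).$$

For $|z|\le U$ and small $\epsilon$, these give $\bar F(R_0z)\le\epsilon e^{2U}<\sqrt\epsilon$. By continuity, $R_0z$ stays in $H$ for all $|z|\le U$. The claim follows on writing $e^{-g}=\bar F/R$. □

# 3 Proof of Theorems 1.1 and 1.2

Let $\Pi_m=mP_0\{W\in\cdot\}$ and $\beta_m(dx)=c(x)\Pi_m(dx)$. The total mass of $\beta_m$ is $mD$. Put $f_t(x)=(1+x)^{it}-1-itx$. Since $E_0W=0$,

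$$E_0e^{itLR_m}=\Big(1+\frac1m\int\frac{f_t}{c}\,d\beta_m\Big)^m.\tag{3.1}$$

The function $f_t/c$ is bounded and continuous on $(-1,\infty]$, with the values $-(it+t^2)/2$ at $0$ and $-it$ at $\infty$. We use three lemmas.

**Lemma 3.1** *If $m\to\infty$ and $mD$ is bounded, then $mP_0\{W\le-\delta\}\to0$ for every $\delta>0$.*

**Lemma 3.2** *Suppose that $m\to\infty$, $mD\le C_0$, and $\beta_m\Rightarrow\beta$ on $[-1,\infty]$. Let $\Pi=\beta/c$ on $(0,\infty)$. Then there is a finite measure $M$ on $\mathcal A$ with*

$$\Pi(x,\infty)=\int e^{-w_\alpha^{-1}(x)}M(d\alpha)\qquad\text{for all }x>0.\tag{3.2}$$

**Lemma 3.3** *If $I(\alpha)<\infty$ and $\lambda>0$, there are targets on $\mathbb R$ for which $E_0e^{itLR_m}\to e^{\lambda\psi_\alpha(t)}$.*

*1 implies 2.* By (1.2), $mD$ is bounded, for otherwise $LR_m\to-\infty$ along a subsequence. Pass to a subsequence with $\beta_m\Rightarrow\beta$. Lemma 3.1 gives $\beta[-1,0)=0$. By Lemma 3.2, $\Pi$ is the image of $e^{-z}dz\,M(d\alpha)$, so $\int I\,dM=\int c\,d\Pi<\infty$. Now (3.1) gives (1.3), with $\sigma^2=\beta\{0\}$ and $b=\beta\{\infty\}$.

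*2 implies 3.* The laws in statement 3 are closed under convolution, by placing pixels side by side. They are closed under weak limits, by a diagonal argument. So we may treat the three terms of (1.3) separately.

- A pixel of constant amplitude $\sigma/\sqrt m$ gives the Gaussian term.
- A pixel of amplitude $m$ with probability $b/m$, and $0$ otherwise, gives $LR_m\to-b$ under $H_0$. Indeed, all its observations are below $m/4$ with probability tending to $1$.
- Lemma 3.3 gives the last term when $M$ has finite support.

For general $M\ne0$, write $\psi_\alpha(t)=\int(f_t/c)\,d\beta_\alpha$, where $\beta_\alpha$ is a measure of mass $I(\alpha)$ on the compact space $[0,\infty]$. Draw $\alpha_1,\alpha_2,\dots$ independently from $M/|M|$. By the strong law, $\frac{|M|}N\sum_{j\le N}\beta_{\alpha_j}\Rightarrow\int\beta_\alpha\,dM$ almost surely. So the last term of (1.3) is a pointwise limit of terms with finite support.

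*3 implies 1* trivially.

*The limit under $H_1$.* For continuous $f$ with compact support,

$$E_{H_1}f(LR_m)=E_0[e^{LR_m}f(LR_m)]\to\int f(x)e^x\nu^0(dx).$$

No mass escapes to $-\infty$, because $P_{H_1}\{LR_m\le-t\}\le e^{-t}$. Finally, $\int_1^\infty x\,d\Pi<\infty$, so the Lévy–Khintchine formula extends to $t=-i$ and gives $\int e^xd\nu^0=e^{-b}$. This proves Theorem 1.1. □

*Proof of Theorem 1.2.* It is enough to show that every sequence $\pi_m$ can be matched along a subsequence. If $mD\to\infty$ along a subsequence, the risks tend to $0$ uniformly in $\eta$, as they do for one pixel of constant amplitude $1$.

Otherwise, the argument above gives a subsequence with a limit (1.3). By Theorem 1.1, some $\pi'_m$ with independent pixels has the same limit. The risk equals $E_0\min(\eta,(1-\eta)e^{LR_m})$, so the two risks have the same limit for each $\eta$. They are $1$-Lipschitz in $\eta$, so the convergence is uniform. □

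*Proof of Corollary 1.1.* The image of $e^{-z}dz$ under $w_\alpha$ has density $e^{-z}/w_\alpha'(z)$ at $x=w_\alpha(z)$. Here $x/2\le w'_\alpha\le x$, and $e^{-z}$ lies between $x^{-1}$ and $x^{-2}$. This gives part 1.

Part 1 implies $-\mathrm{Re}\,\psi(t)\ge\sigma^2t^2/2+C|M||t|$ for $|t|\ge1$, with $C>0$. Fourier inversion gives part 2.

The law $\nu^0$ determines $b$, $\sigma$ and $\Pi$, by uniqueness in the Lévy–Khintchine formula. Hence $mE_0[L;L>2]\to b+\int_1^\infty(1+x)\,d\Pi$. This vanishes exactly when $b=0$ and $M=0$, which is part 3. □

## 3.1 Proof of Lemma 3.1

We may assume $D>0$. Since $W$ is convex, $F(x)=P_0\{W\le x\}$ is log-concave by Prékopa's theorem. Let $u=2\sqrt D=O(m^{-1/2})$. Once $u\le1$, Markov's inequality gives $F(-u)\le1/4$ and $F(u)\ge3/4$. So for $\delta>u$,

$$F(-\delta)\le3^{-(\delta-u)/(2u)},\tag{3.3}$$

which is $o(1/m)$. □

## 3.2 Proof of Lemma 3.2

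We may assume $\Pi\ne0$. Then for large $m$ the convex function $W$ is nonconstant, and hence unbounded above. Fix $x_0\in(0,1)$ and apply Theorem 2.1 to $K=\{W\le x_0\}$. Here $0<\epsilon\le C_0/(mx_0^2)\to0$.

*Restriction to the needles.* Put $\Lambda_\omega(z)=L(x_\omega+zv_\omega)$. This function belongs to the space $\mathcal E$ of everywhere finite Laplace transforms $\int e^{az}\tilde\alpha(da)$ of positive measures on $\mathbb R$. Give $\mathcal E$ the topology of locally uniform convergence. Sets of the form $\{\Lambda:\Lambda(j)+\Lambda(-j)\le C_j\text{ for all }j\ge1\}$ are compact in $\mathcal E$.

By Theorem 2.1, $\Lambda_\omega(0)=1+x_0$, and $\Lambda_\omega\le1+x_0$ on $(t_\omega,0]$. On $(0,\infty)$ the function exceeds $1+x_0$, and so is increasing by convexity. For $F\ge0$,

$$\int F\,d\Pi_m=m\epsilon\,E\int F(\Lambda_\omega(z)-1)\,p_\omega(z)\,dz.\tag{3.4}$$

*Passage to the limit.* Let $M_m$ be $m\epsilon$ times the law of $\Lambda_\omega$. These measures have bounded mass. Taking $F=c$ in (3.4), and using part 3 of Theorem 2.1, we get for every $U\ge1$

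$$\limsup_m\int\!\!\int_{-U}^Uc(\Lambda(z)-1)\,e^{-z}dz\,M_m(d\Lambda)\le C_0.\tag{3.5}$$

By monotonicity, $\limsup_m\int c(\Lambda(U-1)-1)\,dM_m\le C_0e^U$. Also, for large $m$ we have $t_\omega<-U$, so that $\Lambda(-U)\le2$ almost everywhere for $M_m$. Thus the $M_m$ are tight. Let $M'$ be a subsequential limit. From (3.5),

$$\int_{-\infty}^\infty c(\Lambda(z)-1)\,e^{-z}dz<\infty\qquad\text{for }M'\text{-almost every }\Lambda.\tag{3.6}$$

Now let $F$ be bounded, continuous, and zero on $[-1,x_0]$. Only $z>0$ contributes to (3.4). On $(0,\infty)$, the probability densities $p_\omega$ converge to $e^{-z}$ in $L^1$, uniformly in $\omega$. Hence

$$\int F\,d\Pi=\int\!\!\int_0^\infty F(\Lambda(z)-1)\,e^{-z}dz\,M'(d\Lambda).\tag{3.7}$$

*The exponents.* Take $\Lambda$ satisfying (3.6), with $\Lambda(0)=1+x_0$. Being convex, it has a limit at $-\infty$, and (3.6) forces this limit to be $1$. So $\tilde\alpha$ has no mass on $(-\infty,0)$, and has mass $1$ at $0$. Therefore

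$$\Lambda(z)-1=\int_{(0,\infty)}e^{az}\,\alpha'(da),$$

where $\alpha'$ has mass $x_0$.

If $\alpha'$ charged $(0,1/2]$, then $\Lambda-1$ would be at least a positive multiple of $e^{z/2}$ for $z\le0$. If it charged $[1,\infty)$, then $\Lambda-1$ would be at least a positive multiple of $e^z$ for $z\ge0$. Either contradicts (3.6). So $\alpha'$ is carried by $(1/2,1)$.

*Removing $x_0$.* Let $z_1>0$ solve $\Lambda(z_1)=2$. Then $\alpha(da)=e^{az_1}\alpha'(da)$ belongs to $\mathcal A$, and $\Lambda(z)-1=w_\alpha(z-z_1)$. Let $M^{x_0}$ be the image of $e^{-z_1}M'$ under $\Lambda\mapsto\alpha$.

By (3.7), $M^{x_0}$ satisfies (3.2) for all $x\ge x_0$. Taking $x=1$ shows that its mass is $\Pi(1,\infty)$, whatever $x_0$ is. The space $\mathcal A$ is compact, and $\alpha\mapsto w_\alpha^{-1}(x)$ is continuous. So any weak limit point of $M^{x_0}$ as $x_0\to0$ satisfies (3.2) for all $x>0$. □

## 3.3 Proof of Lemma 3.3

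Let $y>0$ solve $m\phi(y)/y=\lambda$. Give the amplitude $ay$ the weight $e^{-(a-a^2/2)y^2}\alpha(da)$. The total weight is $\epsilon\le e^{-3y^2/8}=m^{-3/4+o(1)}$. Put the remaining mass at $0$. Then

$$W(X)=Y-\epsilon,\qquad Y=w_\alpha(z),\qquad z=y(X-y).$$

Under $H_0$, $m$ times the density of $z$ equals $\lambda e^{-z-z^2/(2y^2)}$. By dominated convergence, $mE_0f_t(Y)\to\lambda\psi_\alpha(t)$.

We have $|f_t'(x)|\le C_t|x|$ for $x\ge-1/2$, and $E_0Y=\epsilon$. Hence $mE_0|f_t(Y-\epsilon)-f_t(Y)|\le2C_tm\epsilon^2\to0$. Now apply (3.1). □

# 4 Proof of Theorem 1.3

Define

$$V_\theta(z)=\frac{L(z+\theta)+L(z-\theta)}2-L(z)=\int\big(\cosh\langle\theta,\theta'\rangle-1\big)\,\ell_{\theta'}(z)\,\pi(d\theta')\ge0.$$

For homogeneous $\pi$, the law of $V_\theta(Z)$ is the same for all $\theta$ in the support. The first lemma bounds two expectations from above by $D$.

**Lemma 4.1** *Let $\pi$ be homogeneous, and let $\theta$ be in its support. Then $E_0\min(1,V_\theta)\le20D$. Moreover, if $\nu$ is a probability measure and $p>0$ satisfies $p\nu\le\pi$, then*

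$$E_0[L_\nu h(pL_\nu)]\le2E_0h(pL_\nu)+40D.$$

The second lemma bounds their sum from below by its value for a deterministic target. For a scalar $\zeta\ge0$ write $\ell_\zeta=e^{\zeta\xi-\zeta^2/2}$.

**Lemma 4.2** *Let $0<p<\lambda$ and $\eta\ge p$, and put $F(x)=h(\lambda x)+\eta\,xh(px)$. For every target $\nu$ there is a $\zeta\ge0$ with $E_0F(L_\nu)\ge EF(\ell_\zeta)$.*

Take $p=1/n$, $\lambda=e^{\mu^2}/n$ and $\eta=1$. The variables $\ell_\zeta$ increase with $\zeta$ in the convex order. The function $h(\lambda x)$ is concave and $xh(px)$ is convex. So $Eh(\lambda\ell_\zeta)$ decreases in $\zeta$, while $E[\ell_\zeta h(p\ell_\zeta)]$ increases. At $\zeta=\mu$ both equal $J(n,\mu)$. Lemma 4.2 therefore gives, for every $\nu$,

$$E_0h(\lambda L_\nu)+E_0[L_\nu h(pL_\nu)]\ge J(n,\mu).\tag{4.1}$$

Fix $\theta$ in the support of $\pi$, and let $\nu$ be $\pi$ conditioned on $\{\theta':|\langle\theta,\theta'\rangle|\ge\mu^2\}$. By homogeneity this set has measure at least $p$, so $p\nu\le\pi$. Since $\cosh q-1\ge e^{|q|}/6$ for $|q|\ge1$, we have $\lambda L_\nu\le6V_\theta$. By Lemma 4.1, the first term of (4.1) is at most $120D$, and the second is at most $280D$. Hence $J\le400D$.

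In the one-pixel model, $W=\sum_j(Y_j-E_0Y_j)$, where the $Y_j$ are $n$ independent copies of $\ell_\mu/n$. Split each $Y_j$ according to whether $Y_j\le1$, and let $W'$ and $W''$ be the two centered sums. With $Y^*=e^{\mu\xi+\mu^2/2}/n$,

$$E_0W'^2\le E[Y^*;Y^*\le1],\qquad E_0|W''|\le2P\{Y^*>1\}.$$

Since $c(x+y)\le4x^2+2|y|$, we get $D\le4E\min(1,Y^*)\le8J$.

Finally, let $\mu=\sqrt{2s\log n}$. Laplace's method with $\xi=x\sqrt{2\log n}$ gives

$$-\frac{\log J}{\log n}\to\min_x\big[x^2+(1-s-2\sqrt s\,x)_+\big]=\rho^*(s).$$

The statements about the boundary follow from (1.2). □

## 4.1 Proof of Lemma 4.1

By homogeneity we may take $\theta\sim\pi$, independent of $Z$. Let $\bar W=\min(W,1)$ and $\tilde W(x)=W(-x)$. Then $Z+\theta$ and $Z-\theta$ have densities $1+W$ and $1+\tilde W$ with respect to $\gamma$. We have $E_0|W\bar W|=D$. Since $|y|\min(|x|,1)\le c(x)+c(y)$, also $E_0|\tilde W\bar W|\le2D$.

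Put $\Delta=\frac12[\bar W(Z+\theta)+\bar W(Z-\theta)]-\bar W(Z)$. Let $B$ be the event that $W>1$ at one of these three points. Off $B$ we have $V_\theta=\Delta$, and always $\Delta\ge-2$. So $\min(1,V_\theta)\le\Delta+3\cdot1_B$. Moreover,

$$E\Delta=\tfrac12E_0[(W+\tilde W)\bar W]\le\tfrac32D,\qquad P(B)\le E_0[3+W+\tilde W;\,W>1]\le6D.$$

This proves the first claim.

For the second, $E_0[L_\nu h(pL_\nu)]=\int Eh(pL_\nu(Z+\theta'))\,\nu(d\theta')$. From $e^q\le2+2(\cosh q-1)$ and $p\nu\le\pi$ we get

$$pL_\nu(Z+\theta')\le2pL_\nu(Z)+2V_{\theta'}(Z).$$

Now use the subadditivity of $h$ and the first claim. □

## 4.2 Proof of Lemma 4.2

We use the following form of Ehrhard's inequality [10]: if $f$ is convex on $\mathbb R^d$, then $y\mapsto\Phi^{-1}(\gamma\{f\le y\})$ is concave.

We may assume that $L_\nu$ is nonconstant, and hence unbounded. The second derivative

$$F''(x)=\frac{2\eta p}{(1+px)^3}-\frac{2\lambda^2}{(1+\lambda x)^3}$$

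has the sign of $\eta p\big(\frac{1+\lambda x}{1+px}\big)^3-\lambda^2$. This expression is increasing and eventually positive. So for some $x_0\in[0,\infty)$, $F''\le0$ on $(0,x_0)$ and $F''\ge0$ on $(x_0,\infty)$. Put

$$G(x)=E_0(L_\nu-x)_+-E(\ell_\zeta-x)_+.$$

Then $G(0)=G(\infty)=0$, and $E_0F(L_\nu)-EF(\ell_\zeta)=\int_0^\infty F''G$. It suffices to choose $\zeta$ so that $G\le0$ before $x_0$ and $G\ge0$ after it.

If $L_\nu\ge x_0$ almost surely, take $\zeta=0$. Then $G=0$ on $(0,x_0)$, and $G\ge0$ everywhere by Jensen's inequality.

Otherwise $(1-x_0)_+<E_0(L_\nu-x_0)_+<1$, and by continuity some $\zeta>0$ gives $G(x_0)=0$. The derivative $G'(e^y)$ has the sign of

$$\Phi^{-1}\big(P_0\{\log L_\nu\le y\}\big)-y/\zeta-\zeta/2,$$

which is concave in $y$.

Suppose $G>0$ somewhere before $x_0$. Then $G'$ takes a positive value and later a negative value before $x_0$. By concavity it stays negative from there on, contradicting $G(x_0)=G(\infty)$. Similarly, if $G<0$ somewhere after $x_0$, then $G'<0$ on all of $(0,x_0)$, contradicting $G(0)=G(x_0)$. □

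# 5 Proof of Theorem 1.4

Here $D\le\chi^2=O(1/m)$. We first show that

$$E_0[V_\theta;\,V_\theta>u]=o(1/m)\qquad\text{for every fixed }u>0.\tag{5.1}$$

Choose $\delta\in(0,1)$ with $(2-\delta)(\kappa-1)>1$, and put $\tau=m^{2-\delta}$. Split the integral defining $V_\theta$ as $V'+V''$, where $V'$ is the part with $e^{|\langle\theta,\theta'\rangle|}\le\tau$. The moment condition gives $E_0V''=O(\tau^{1-\kappa})=o(1/m)$.

Let $\lambda=E_0V'$. All moments $Eq^k=|E\theta^{\otimes k}|^2$ are nonnegative, so $\lambda\le E(\cosh q-1)\le\chi^2$. Along subsequences with $m\lambda\to0$, (5.1) is immediate. We may thus assume that $\lambda$ is of exact order $1/m$.

Write $V'=\lambda L_\nu$, and let $p=\lambda/\tau$. Then $p\nu\le\pi$, and $p$ is of order $m^{-3+\delta}$. Lemma 4.1 gives $E_0[L_\nu h(pL_\nu)]=O(1/m)$. By Lemma 4.2 with $\eta=1/\log m$, there is a $\zeta$ such that

$$E_0h(V')+o(1/m)\ \ge\ Eh(\lambda\ell_\zeta)+\eta\,Eh\big(pe^{\zeta\xi+\zeta^2/2}\big).\tag{5.2}$$

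The left side is $O(1/m)$.

Let $\zeta_0=(1-\delta/10)\sqrt{2\log m}$, and suppose that $\zeta\ge\zeta_0$. On the event $\{\xi\ge\zeta_0\}$ we would have $pe^{\zeta\xi+\zeta^2/2}\ge pm^{3-3\delta/5}\to\infty$. This event has probability $m^{-(1-\delta/10)^2+o(1)}$, which contradicts (5.2). So $\zeta<\zeta_0$ for large $m$, and

$$Eh(\lambda\ell_\zeta)\ge Eh(\lambda\ell_{\zeta_0})=\lambda\,E\big(1+\lambda e^{\zeta_0\xi+\zeta_0^2/2}\big)^{-1}=\lambda(1-o(1)).$$

By (5.2), $E_0[V'^2/(1+V')]=\lambda-E_0h(V')=o(1/m)$. Since $V_\theta1_{\{V_\theta>u\}}\le2V'1_{\{V'>u/2\}}+2V''$, we obtain (5.1).

We now verify Lindeberg's condition for $W$. Fix $\epsilon\in(0,1)$, let $\theta\sim\pi$, and put $\Delta=L(Z+\theta)-L(Z)$. With $W=W(Z)$,

$$E_0[W(W-\epsilon)_+]=E[(W+\Delta-\epsilon)_+-(W-\epsilon)_+]\le E[\Delta_+;\,W+\Delta>\epsilon].$$

For $0<u\le\epsilon/8$, there is a constant $C_u$ with $e^q-1\le u+C_u(\cosh q-1)$ for all $q$. Hence $\Delta\le uL+C_uV_\theta$. If $C_uV_\theta\le u$, then $W+\Delta>\epsilon$ forces $W>\epsilon/2$. It follows that

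$$\Delta_+1_{\{W+\Delta>\epsilon\}}\le u(2+W)1_{\{W>\epsilon/2\}}+3C_uV_\theta1_{\{C_uV_\theta>u\}}.$$

By (5.1), the expectation of the right side is at most $C_\epsilon uD+o(1/m)$. Letting $u\to0$ after $m\to\infty$ gives $mE_0[W^2;W>2\epsilon]\to0$.

Lemma 3.1 handles the negative values of $W$. Thus $\beta_m\Rightarrow\sigma^2\delta_0$, and (3.1) gives the limit under $H_0$. The limit under $H_1$ follows from Theorem 1.1. □

# 6 Extension

The frames need not be identically distributed.

**Theorem 6.1** *Let the frames be independent, with frame $k$ having its own dimension and its own target $\pi_{m,k}$. Suppose that $\max_kD(\pi_{m,k})\to0$. Then every weak limit on $\mathbb R$ of the log-likelihood ratio under $H_0$ has the form (1.3).*

*Proof.* Write $D_k=D(\pi_{m,k})$. In Section 3, replace $mD$ by $\sum_kD_k$, and $\Pi_m$ by $\sum_kP_0\{W_k\in\cdot\}$. The power in (3.1) becomes a product of factors $1+O(D_k)$, with the same limit. The bound (3.3) for frame $k$ is $o(D_k)$ uniformly in $k$, which gives Lemma 3.1.

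In Lemma 3.2, decompose each frame with $D_k>0$ separately. Let $M_m$ be the sum over $k$ of $\epsilon_k$ times the law of the corresponding $\Lambda_\omega$. Since $\max_k\epsilon_k\to0$ and Theorem 2.1 is uniform, (3.5) and (3.7) still hold. The rest is unchanged. □

The Gaussian assumption cannot simply be dropped. Take one pixel with Laplace noise, lit with probability $1/m$ at amplitude $\log m$. Under $H_0$, $W$ takes its maximum value $1-1/m$ with probability $1/(2m)$. So $\Pi$ has an atom at $1$ and no mass beyond it, in contrast with Corollary 1.1.

# 7 Discussions

## 7.1 Remarks on the Limit Laws

The class (1.3) is strictly larger than the class generated by Gaussian laws and the laws of [14]. To see this, let $\alpha$ have two atoms in $(1/2,1)$, and let $M=\delta_\alpha$. Suppose that $\Pi$ were a superposition of the power laws given by point masses. Then $G(y)=\Pi(e^y,\infty)$ would be entire, with $G(\log w_\alpha(z))=e^{-z}$.

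The function $w'_\alpha$ has a complex zero at which $w_\alpha\ne0$. Continue the identity to that point. The left side has derivative zero there and the right side does not, which is a contradiction.

## 7.2 Discussions on Model (1.1)

Three limitations should be noted. First, the target distribution is known, and adaptive tests such as Higher Criticism [9] are not treated here. Second, Theorem 1.2 is proved by compactness and gives no rate. Third, Theorems 1.3 and 1.4 assume homogeneity, which tomographic projection generally destroys. Theorems 1.1 and 1.2 do cover projections.

## 7.3 Relation to Other Work

*Limit laws.* Limits of independent, uniformly negligible experiments are infinitely divisible; see [13]. The argument around (3.1) belongs to that theory. The question answered here is which Lévy measures Gaussian noise permits. Ingster [12] and Jin [14] found the laws corresponding to point masses. Further sparse mixtures with independent observations are treated in [6] and [8], and their boundaries in [7]. We know of no earlier classification for arbitrary targets.

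*Needles.* Reduction to needles is the localization method of convex geometry [16]. Obtaining balanced needles from the rays of $L^1$ optimal transport is due to Klartag [17], and our use of Lipschitz directions and the area formula follows [5]. In general those needles may be bounded segments, on which a rare event need not have an exponential overshoot. The additional point here is that the potential can be taken convex, which makes the needles unbounded and $g''$ monotone. Lemma 2.1 is an $L^1$ counterpart of Caffarelli's contraction theorem [4]. The idea of propagating log-concavity and log-convexity through an entropic regularization comes from Fathi, Gozlan and Prod'homme [11], who used it for the quadratic cost.

*Structured targets.* The bound $D\le Ee^q-1$ is the standard second moment method; see [3]. For a single look at a general set of alternatives, the critical amplitude is studied in [1], and is determined up to absolute constants in [2]. In the calibration of [14], a constant factor in the amplitude changes the number of frames by a power of $n$, so such results do not give Theorems 1.3 and 1.4. Kahane's comparison inequality [15] requires one overlap kernel to dominate another pointwise, which (1.4) does not provide. The use of Ehrhard's inequality to control the law of a convex function follows Paouris and Valettas [18].
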